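# One line, $n$ points, one sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *slow process* of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl finds the lowest segment across a vertical line among those spanned by $n$ points in general position in the plane. It tests uniformly random points and pivots whenever it can. On every fixed input it needs $O(n)$ tests in expectation. We ask how long it takes if the input is chosen *after* the random sequence of tests. With high probability, the answer is $(1+o(1))\,n\ln^2 n/\ln\ln n$. In particular, a single sequence of this length solves all inputs. We prove that every sequence solving all inputs has length $\Omega(n\log^2 n/(\log\log n)^2)$. In fixed dimension $d\ge3$, a random sequence of length $o(n^{2-1/(d-1)})$ fails on some input with high probability.

**Keywords:** Simplex algorithm, linear programming, universal sequences, derandomization.

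## 1 Introduction

Consider labelled points $p_1,\dots,p_n$ in the plane, and let $\ell$ be the $y$-axis. An *$\ell$-edge* is a pair of points on opposite sides of $\ell$. Its *height* is the ordinate at which its segment meets $\ell$. We assume general position: no three points are collinear, no point is on $\ell$, and all heights are distinct. If a point $p$ lies strictly below the line through an $\ell$-edge $e$, we say that $p$ is *below* $e$. Exchanging $p$ for the endpoint of $e$ on its side then gives a lower $\ell$-edge, $\operatorname{pivot}(e,p)$.

An *instance* is such a point set together with a starting $\ell$-edge $e_0$. Any word $w=w_1\cdots w_T$ over $[n]=\{1,\dots,n\}$ can be run on any instance, as in Figure 1.

> $e\leftarrow e_0$;
> **for** $t=1,\dots,T$ **do**
> $\quad$ **if** $p_{w_t}$ is below $e$ **then** $e\leftarrow\operatorname{pivot}(e,p_{w_t})$;

*Figure 1: The process driven by a word.*

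A *random word* has independent, uniformly distributed letters. For such a word, this is the slow process of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [4]. They proved that on every instance it reaches the lowest $\ell$-edge after $O(n)$ letters in expectation. They also pointed out that it typically does so before every point has been tested.

This speed depends on the instance being fixed first. An opponent who knows the word can give an endpoint of the lowest edge the label that appears last, which forces about $n\ln n$ steps. How much more can such an opponent achieve?

Call a word *universal* if it ends at the lowest $\ell$-edge on every instance with $n$ points. Let $\tau_n$ be the length of the shortest universal prefix of an infinite random word. This is the running time of the slow process against the best informed opponent. Under the correspondence in the appendix of [4], a universal word is a fixed order of pricing variables that makes the simplex method succeed on all simple $(n-2)$-polytopes with $n$ facets and a generic objective.

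We prove three results. First, with high probability (that is, with probability tending to 1),
$$\tau_n=(1+o(1))\,\frac{n\ln^2 n}{\ln\ln n}$$
(Theorems 1 and 2). For comparison, repeating $1,2,\dots,n$ cyclically needs $\Omega(n^2)$ letters.

Second, a carefully designed word cannot do much better. Every universal word has length $\Omega(n\log^2n/(\log\log n)^2)$ (Theorem 3). Both planar lower bounds use just one point set for each $n$; the opponent chooses only the labels and the starting edge.

Third, the plane is special. For the analogous process in fixed dimension $d\ge3$, a random word of length $o(n^{2-1/(d-1)})$ is with high probability not universal (Theorem 4, in the appendix).

To our knowledge, universal words for pivoting have not been studied. The notion is modelled on the universal traversal sequences of Aleliunas et al. [1]. The closest deterministic results concern adaptive algorithms. With access to coordinates, the planar problem can be solved in linear time [5]. Using only tests of a point against an $\ell$-edge, Barba et al. [2] need $O(n^{\log_4 7})$ tests, and Sun, Zhang and Zhang [8] need $O(n\,2^{2\sqrt{\log_2 n}})$. These two algorithms are explicit and work for all unique sink orientations of planar grids, but they jump between edges and choose tests according to earlier answers. Our bound is smaller, and it is achieved by a fixed word along a single pivoting path. It is proved for point sets, however, and gives no explicit word. In dimension $d$, Milatz [6] constructed fixed instances that require $\Omega(\log^d n)$ pivots in expectation.

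The order $n\log^2n/\log\log n$ is also the optimal size of depth-two superconcentrators, as shown by Radhakrishnan and Ta-Shma [7]. We borrow from that subject the idea of using scales that are a factor of about $\log n$ apart.

Throughout, $n$ is sufficiently large and $L=\ln n$.

## 2 An Upper Bound

**Warm-up.** In dimension one, the process keeps the smallest number seen so far. A word is universal exactly if it contains every letter, so a random word needs $(1+o(1))\,n\ln n$ letters.

In the plane, one might try a union bound over all instances, as is done for traversal sequences. But a single instance can survive $T$ letters with probability at least $(1-1/n)^T$, and there are exponentially many instances. This approach cannot get below quadratic length. We show instead that slow progress always has a short witness, consisting of two sets of letters that rarely alternate.

**Depth.** The *depth* of an $\ell$-edge $e$ is the largest $k$ for which some line meets $\ell$ below $e$ and has at least $k$ points below it on each side of $\ell$. This is a variant of the $k$-line milestones of [4]. Depth never increases during the process.

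Only the lowest $\ell$-edge has depth 0. Indeed, two points below a line and on opposite sides of $\ell$ span an $\ell$-edge that passes below this line, so the lowest edge has depth 0. For every other edge, a line slightly above the lowest edge shows that the depth is positive.

For disjoint $A,B\subseteq[n]$ and a word $v$, let $\operatorname{alt}(v;A,B)$ be the greatest length of a subsequence of $v$ whose letters belong to $A,B,A,B,\dots$ in this order.

**Claim 1.** *Suppose that reading $v$ leads from an edge $e$ of depth at most $K$ to an edge $e'$ of depth at least $k\ge1$. Then there are disjoint $k$-element sets $A,B$ with $\operatorname{alt}(v;A,B)\le6K$.*

*Proof.* Take a line $\lambda'$ that meets $\ell$ below $e'$ and has at least $k$ points below it on each side. We may assume that it is parallel to no $\ell$-edge. Let $A$ and $B$ be the labels of $k$ such points on the left and on the right, respectively. Call an edge *steep* if its slope is larger than that of $\lambda'$, and *flat* otherwise.

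Every edge visited while reading $v$ meets $\ell$ above $\lambda'$. If it is steep, all of $B$ is below it. If it is flat, all of $A$ is below it. Right after a letter has been processed, its point is not below the current edge. So the current edge is steep after each letter from $A$ and flat after each letter from $B$. It remains to count the changes between steep and flat.

Choose a point of $\ell$ below $e$, above all lower $\ell$-edges, and on no line through two of the points. As in [4], rotate a line around it. The difference between the numbers of points below the line on the two sides changes sign in unit steps. Hence some position $\lambda$ has equally many points below it on both sides, and this number is at most $K$. Reflecting in $\ell$ if necessary, assume that the slope of $\lambda$ is at most that of $\lambda'$.

A pivot from a steep edge to a flat one decreases both height and slope, so it keeps the left endpoint $p$. Unless the steep edge is $e$, it meets $\ell$ below $\lambda$ and has larger slope than $\lambda$. Therefore $p$ is one of the at most $K$ left points below $\lambda$. During this pivot, the height drops past the point where the parallel to $\lambda'$ through $p$ meets $\ell$. This can happen only once for each $p$.

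There are thus at most $K+1$ changes from steep to flat, and at most $2K+3$ changes altogether. It follows that $\operatorname{alt}(v;A,B)\le2K+4\le6K$. $\square$

**Analysis of a Phase.** Fix $0<\varepsilon<1$, and put $q=\lfloor L/\ln L\rfloor$.

**Claim 2.** *Let $1\le k\le n$, and let $v$ be a random word of length*
$$\left\lceil \frac{n}{1-\varepsilon}\Bigl(2\ln\frac nk+\varepsilon L\Bigr)\right\rceil .$$
*With probability at least $1-n^{-\varepsilon/2}$, the following holds for all instances simultaneously: reading $v$ from an edge of depth at most $qk$ leads to an edge of depth less than $k$.*

*Proof.* Fix disjoint $k$-element sets $A,B$. A longest alternating subsequence is found greedily, by waiting for a letter from $A$, then for one from $B$, and so on. Hence $X=\operatorname{alt}(v;A,B)$ is binomial with parameters $|v|$ and $k/n$. By Markov's inequality,
$$\Pr(X\le6qk)\le\varepsilon^{-6qk}\,\mathrm E(\varepsilon^X)\le\varepsilon^{-6qk}\exp\bigl(-(1-\varepsilon)k|v|/n\bigr).$$
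There are at most $(\mathrm{e}n/k)^{2k}$ pairs $A,B$. The probability that some pair has $X\le6qk$ is therefore at most
$$\exp\Bigl(k\bigl(2+6q\ln(1/\varepsilon)-\varepsilon L\bigr)\Bigr)\le n^{-\varepsilon/2},$$
because $q=o(L)$. Now apply Claim 1. $\square$

Let $W=\lceil L/\ln q\rceil=(1+o(1))L/\ln L$. Divide the beginning of the random word into $W$ phases, with the lengths given by Claim 2 for $k=q^{W-1},\dots,q,1$. With high probability, the conclusion of Claim 2 holds in every phase. Every starting edge has depth at most $n\le q^W$, so the final edge has depth 0. The total length is at most
$$W+\frac n{1-\varepsilon}\sum_{i=0}^{W-1}\bigl(2(L-i\ln q)+\varepsilon L\bigr)=\frac{1+\varepsilon+o(1)}{1-\varepsilon}\cdot\frac{nL^2}{\ln L}.$$
Since $\varepsilon$ was arbitrary, we obtain the upper bound.

**Theorem 1.** *In the plane, with high probability,*
$$\tau_n\le(1+o(1))\,\frac{n\ln^2n}{\ln\ln n}.$$
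*In particular, universal words of this length exist.*

## 3 Lower Bounds

**The Point Set.** Let
$$z_i=\bigl((-9)^i,\,-3^i\bigr),\qquad i=1,\dots,n.$$
These points lie alternately on the two branches of $y=-\sqrt{|x|}$. For odd $j-i$, the edge $\{z_i,z_j\}$ has height $-3^if(3^{j-i})$, where
$$f(r)=1+\frac{r-1}{r^2+1}.$$
We have $f(r)<1$ for $r<1$ and $f(3)=6/5$, and $f$ is strictly decreasing for $r\ge3$. Consequently:

$(*)$ *For $i<n$, the lowest $\ell$-edge containing $z_i$ is $\{z_i,z_{i+1}\}$. The heights of these edges decrease with $i$.*

All inequalities involved are strict, so we can perturb the points into general position and keep $(*)$.

An *escape plan* for a word is a partition into intervals $I_1,\dots,I_m$, in this order, together with distinct letters $x_1,\dots,x_{m+1}$ called *guards*. Intervals and guards are colored red and blue according to the parity of their index. We require $m\le n-3$ and the following two conditions.

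- **(E1)** The guard $x_i$ occurs in $I_i$, for every $i\le m$.
- **(E2)** The guard $x_j$ does not occur in any interval $I_i$ with $i<j$ that has the other color.

**Claim 3.** *A word with an escape plan is not universal.*

*Proof.* Give the last $m+1$ of the points $z_i$ the labels $x_1,\dots,x_{m+1}$, in this order. Label the other points arbitrarily, and call their labels $x_0,x_{-1},\dots$, going backwards. Start at $\{x_{-1},x_0\}$. We show by induction that the edge after $I_i$ is $\{x_{i-1},x_i\}$.

The interval $I_i$ begins at the edge $\{x_{i-2},x_{i-1}\}$. By $(*)$, no lower edge contains a point $x_j$ with $j\le i-2$, so no such point can enter. By (E2), the points $x_j$ with $j>i$ on the side of $x_{i-1}$ are not tested. Hence $x_{i-1}$ stays in the edge throughout $I_i$. When $x_i$ is read, which happens by (E1), the process reaches the lowest edge containing $x_{i-1}$. It remains there for the rest of $I_i$.

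The word thus ends at $\{x_{m-1},x_m\}$, which is higher than $\{x_m,x_{m+1}\}$. $\square$

For example, $\lfloor n/2\rfloor-2$ repetitions of $1,2,\dots,n$ are not universal: cut every repetition in the middle, and choose any distinct guards from the appropriate halves of $[n]$.

**Random Words.** We construct a plan backwards in time. Every earlier occurrence of a guard must lie in an interval of its own color, and these intervals need guards in turn. To slow down this growth, we choose new guards whose recent occurrences fit the coloring already in place.

Give each letter an independent Poisson process of rate 1 on $[0,\infty)$, whose points are its occurrences. Listing all occurrences in order produces a random word. Put
$$Q=100L,\qquad t_j=2\ln\frac{n}{Q^jL^5},$$
and let $W$ now be the largest $j$ with $t_j\ge2$. Then $W=(1+o(1))L/\ln L$, and
$$t:=\sum_{j=1}^Wt_j=(1+o(1))\frac{L^2}{\ln L}.$$
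Cut $[0,t]$ into *windows* of lengths $t_W,\dots,t_1$, in this order, so that window 1 comes last. Cut window $j$ into an even number of equal *cells* of length between $Q^{-j}$ and $2Q^{-j}$. Reserve disjoint sets of letters $P_1,\dots,P_W$, each of size at least $n/L$.

**Claim 4.** *With high probability, the word read in $[0,t']$ has an escape plan for some $t'\ge t-2L$.*

*Proof.* We treat the windows in the order $1,2,\dots,W$, revealing occurrences as we go. We give up if we see a letter with more than $10L$ occurrences in one window. As $t_j\le2L$, this has probability at most $n^{-2}$ for each letter and window, and $o(1)$ overall.

After window $j$, the following will hold.

- (a) At most $Q^j$ guards have been chosen, and nothing has been revealed about letters outside $P_1\cup\dots\cup P_j$.
- (b) No cell of a window $i>j$ contains occurrences of two different guards.

Initially there are no guards. Window $j$ is treated in three steps.

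*Coloring.* Color the first half of the window red and the second half blue. Then give every cell containing an occurrence of a guard the color of that guard. This is well defined by (b). It affects at most $10LQ^{j-1}$ cells, of total length at most $1/5$. The window now consists of at most $2+20LQ^{j-1}$ maximal monochromatic intervals. Choosing one new guard for each of them keeps the number of guards at most $Q^j$.

*Candidates.* Reveal the occurrences of the letters of $P_j$ in window $j$. Such a letter is a *candidate* for an interval $I$ if it occurs in $I$ and in no cell of the other color in this window. These two events are independent, so each letter is a candidate with probability at least
$$\tfrac12Q^{-j}\exp\bigl(-t_j/2-1/5\bigr)\ge\frac{L^5}{3n}.$$
The expected number of candidates for $I$ is at least $L^4/3$. By Chernoff's bound, there are at least $L^3$ of them, except with probability $\exp(-\Omega(L^4))$. A letter is a candidate for at most $10L$ intervals. If every interval has $L^3$ candidates, Hall's theorem therefore assigns to the intervals disjoint batches of $\lfloor L^2/10\rfloor$ candidates each.

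*Selection.* Go through the batches one at a time. The cells in windows $i>j$ that contain an occurrence of a guard chosen so far have total length at most
$$\sum_{i>j}Q^j\cdot10L\cdot2Q^{-i}\le\tfrac12 .$$
Reveal the occurrences of the current batch in these windows. They are independent of everything seen so far. Hence the members of the batch avoid those cells independently, each with probability at least $1/2$. Except with probability $2^{-\lfloor L^2/10\rfloor}$, some member does. Make it the guard of the interval, and give it the color of the interval. This maintains (b).

There are at most $Q^W\le n/L^5$ intervals in all, so the procedure succeeds with high probability. A guard chosen in window $j$ avoids the other color in window $j$ because it is a candidate. It avoids the other color in the windows $i>j$ by the coloring step.

Finally, merge intervals of equal color that meet at a window boundary, keeping one of their guards. Remove the last interval, which lies in window 1, and use its guard as $x_{m+1}$. The result is an escape plan. $\square$

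With high probability, $[0,t-2L]$ contains $(1+o(1))\,nt$ occurrences. Since every extension of a universal word is universal, Claims 3 and 4 give the matching lower bound.

**Theorem 2.** *In the plane, with high probability,*
$$\tau_n\ge(1-o(1))\,\frac{n\ln^2n}{\ln\ln n}.$$

**Arbitrary Words.** Here there is no independence to exploit, and we treat the two colors differently. We first find a set of only $o(n)$ positions that contains everything the red guards need. Almost all letters avoid these positions, which makes blue guards easy to find.

Set
$$D=\Bigl\lfloor\frac{L}{16\ln L}\Bigr\rfloor,\qquad G=\Bigl\lfloor\frac{L}{5\ln L}\Bigr\rfloor,\qquad r=\lfloor L^4\rfloor,$$
and let $w$ be any word of length $T=\lfloor nDG/2\rfloor$. Define
$$k_g=(5D)^{G+1-g}\quad(1\le g\le G+1),\qquad N_g=rDk_{g+1}\quad(1\le g\le G).$$
Then $k_1\le n^{1/5}$, $N_g\le n^{1/4}$ and $r^D\le n^{1/4}$.

Let $U_1$ be the set of letters that occur at most $DG$ times. We have $|U_1|\ge n/2$. Divide the occurrences of each such letter into *groups*: group $g$ consists of its occurrences number $(g-1)D+1,\dots,gD$, as far as they exist.

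For each $g$, cut $w$ into $N_g$ intervals of length at most $2T/N_g$, called *$g$-blocks*. Let $B_g(x)$ be the set of $g$-blocks that meet group $g$ of the letter $x$. Thus $|B_g(x)|\le D$.

We construct sets $U_1\supseteq U_2\supseteq\dots\supseteq U_{G+1}$ successively. Suppose $U_g$ is given. A set $Z$ of $g$-blocks is *closed* if for every $\beta\in Z$ there are at least $k_1$ letters $x\in U_g$ with
$$\beta\in B_g(x)\subseteq Z.$$
A union of closed sets is closed. A letter $x\in U_g$ is *good* for a set $R$ of $g$-blocks if $B_g(x)$ is contained in a closed subset of $R\cup B_g(x)$. Otherwise it is *bad* for $R$.

The next claim uses a random subset, as in standard lower bounds for dispersers (cf. [7]).

**Claim 5.** *There is a set $R_g$ of at most $3Dk_{g+1}$ $g$-blocks for which at most $3n^{3/4}$ letters of $U_g$ are bad.*

*Proof.* First consider any set $R$. Starting from $Z=R$, repeatedly delete a block that violates the closedness condition. This ends with a closed set. Each deletion destroys the property $B_g(x)\subseteq Z$ for fewer than $k_1$ letters. So at most $k_1N_g$ letters $x$ are bad for $R$ and satisfy $B_g(x)\subseteq R$.

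Now let $R$ contain each block independently with probability $1/r$. A letter $x$ is bad for $R$ exactly if it is bad for $R\cup B_g(x)$. The latter set is distributed like $R$ conditioned on $B_g(x)\subseteq R$, an event of probability at least $r^{-D}$. Hence
$$\sum_{x\in U_g}\Pr(x\text{ is bad})\le r^D\sum_{x\in U_g}\Pr\bigl(x\text{ is bad and }B_g(x)\subseteq R\bigr)\le r^Dk_1N_g\le n^{3/4}.$$
Also, $\mathrm E|R|=Dk_{g+1}$. By Markov's inequality, both required bounds hold with probability at least $1/3$. $\square$

Let $U_{g+1}$ consist of the letters of $U_g$ that are good for $R_g$. Then $|U_{G+1}|\ge n/2-3Gn^{3/4}>0$.

**Claim 6.** *The word $w$ has an escape plan.*

*Proof.* Choose $x^*\in U_{G+1}$ and put $C=\{x^*\}$. We enlarge $C$ in steps $g=G,\dots,1$. Before step $g$, we have $C\subseteq U_{g+1}$ and $|C|\le k_{g+1}$.

All letters of $C$ are good for $R_g$. Taking a union, we obtain a closed set $Z_g$ with
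$$\bigcup_{x\in C}B_g(x)\subseteq Z_g\subseteq R_g\cup\bigcup_{x\in C}B_g(x).$$
In particular, $|Z_g|\le4Dk_{g+1}$. For each $\beta\in Z_g$, add to $C$ a new letter $x_\beta\in U_g$ with $\beta\in B_g(x_\beta)\subseteq Z_g$. The set $C$ grows to at most $(1+4D)k_{g+1}\le k_g\le k_1$ letters, so closedness always offers a new letter.

Let $H$ be the set of positions covered by the blocks in $Z_1,\dots,Z_G$. Then
$$|H|\le\sum_{g=1}^G4Dk_{g+1}\cdot\frac{2T}{N_g}=\frac{8GT}{r}=o(n).$$
All occurrences of $x^*$ lie in $H$. For $\beta\in Z_g$, the letter $x_\beta$ has an occurrence of group $g$ in $\beta$. All its earlier occurrences also lie in $H$. For those of group $g$, this holds by the choice of $x_\beta$. For those of a group $g'<g$, it holds because $x_\beta$ belongs to $C$ in step $g'$.

Color the maximal intervals of $H$ red. Each contains one of the chosen blocks $\beta$, and we take $x_\beta$ as its guard.

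Let $Y$ be the set of letters other than $x^*$ that do not occur in $H$, so $|Y|=n-o(n)$. The complement of $H$ consists of at most $k_1+1$ maximal intervals, which we call *gaps*. Go through the gaps from first to last. If a gap contains a letter of $Y$ that is not yet a guard, color it blue and make this letter its guard. Otherwise color it red. Then merge adjacent red intervals. Each resulting red interval contains a maximal interval of $H$, and we keep one of the corresponding guards. (If $H$ is empty, the only gap is blue.)

Condition (E1) holds by construction. A red guard satisfies (E2) because its earlier occurrences lie in $H$. A blue guard occurs neither in $H$ nor in an earlier red gap, so it satisfies (E2) as well. If the last interval is blue, let $x_{m+1}=x^*$. If it is red, let $x_{m+1}$ be a letter of $Y$ that never became a guard. In both cases (E2) holds for $x_{m+1}$. Finally, $m=O(k_1)\le n-3$. $\square$

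So no word of length $T=(1+o(1))\,nL^2/(160\ln^2L)$ is universal, and hence no shorter word is.

**Theorem 3.** *For sufficiently large $n$, every universal word for $n$ points in the plane has length at least*
$$\frac{n\ln^2n}{200\,(\ln\ln n)^2}.$$

For the shortest universal word, Theorems 1 and 3 leave a gap of order $\log\log n$, which we have not been able to close.

## APPENDIX: Random words in higher dimensions

Let $d\ge3$ be fixed, and let $\ell$ be the last coordinate axis of $\mathbf R^d$. As in the appendix of [4], we take $n$ points in general position. An *$\ell$-simplex* is a set of $d$ points whose convex hull meets $\ell$. If $p$ lies below the hyperplane of an $\ell$-simplex $e$, then $e\cup\{p\}$ contains exactly one other $\ell$-simplex, which is $\operatorname{pivot}(e,p)$. Figure 1 and the definition of a universal word carry over.

Our opponent alternates between two kinds of simplices. At an *open* simplex, only a few points are below. Shortly before one of these is tested, the process is steered to a *hidden* simplex, where they are all above. It is then released to the next open simplex.

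**Schedules.** A *schedule* in a word is a subsequence
$$a_1,b_1,a_2,b_2,\dots,b_{M-1},a_M$$
of at most $n-d$ distinct letters, together with *layers* $s_1,\dots,s_M\in[d-1]$. Let $\sigma(i)$ be the largest $j<i$ with $s_j<s_i$, or $0$ if there is none. Let $H_j$ be the part of the word strictly between the chosen occurrences of $a_j$ and $b_j$. Let $O_j$ be the part strictly between $b_j$ and $a_{j+1}$, and let $O_0$ be the part before $a_1$. We require:

- **(S1)** $a_i$ does not occur in $O_j$ for $\sigma(i)\le j<i$.
- **(S2)** $a_i$ does not occur in $H_j$ for $j<\sigma(i)$.
- **(S3)** $b_i$ does not occur in $H_j$ for $j\le i$.

**Lemma 1.** *If a word has a schedule, then its prefix before the chosen occurrence of $a_M$ is not universal in $\mathbf R^d$.*

*Proof.* We first construct affine functions on $\mathbf R^d$ and then turn them into points. The functions are obtained by lexicographic extensions, a standard device for oriented matroids [3].

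*Exchanges.* A *basis* consists of affine functions $f_1,\dots,f_d$ with linearly independent gradients. We say that $f_s$ occupies *slot* $s$. The common zero of the functions is the *vertex* of the basis. We begin with the coordinate functions and put $c=(1,\dots,1)$.

An *exchange* replaces some $f_s$ by
$$g=\alpha_sf_s-\sum_{j\ne s}\alpha_jf_j+\delta,\qquad\alpha_s>0,\quad\alpha_j\ge0,\quad\delta>0.$$
The gradient of $f_s$ is a nonnegative combination of the new basis gradients, with a positive coefficient for $g$. Thus all gradients ever used lie in the cone of the current basis gradients, and $c$ remains in the interior of this cone.

At the new vertex, $f_s=-\delta/\alpha_s<0$. As $\delta\to0$, the new vertex tends to the old one. Choosing each $\delta$ small enough therefore ensures that a discarded function is negative at all later vertices.

*Signs.* We identify the letters of the schedule with functions. In step $i$, the function $a_i$ enters slot $s_i$, giving a vertex $h_i$. If $i<M$, then $b_i$ enters slot $d$, giving a vertex $o_i$. Let $o_0$ be the initial vertex and $b_0$ the initial function in slot $d$. We arrange the following signs, for all indices $j$ for which the vertices are defined:
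$$
\begin{array}{lll}
a_i(o_j)>0, & a_i(h_j)<0 & \text{for }\sigma(i)\le j<i,\\
a_i(o_j)<0, & a_i(h_j)>0 & \text{for }j<\sigma(i),\\
b_i(o_j)<0 & & \text{for }j<i,\\
& b_i(h_j)>0 & \text{for }j\le i.
\end{array}
$$
Let $f_1,\dots,f_d$ be the basis before step $i$, so that $f_d=b_{i-1}$. With $s=s_i$, define
$$a_i=-\sum_{r<s}\varepsilon^rf_r-\varepsilon^sb_{i-1}+\varepsilon^{s+1}f_s+\delta,\qquad b_i=b_{i-1}-\varepsilon'a_i+\delta'.$$
Both are exchanges. Choose $\varepsilon,\delta,\varepsilon',\delta'>0$ in this order, each sufficiently small. Then at every vertex constructed before it, a new function has the sign of its first nonvanishing term. We verify the table by induction.

For $\sigma(i)\le j<i$, the functions $f_1,\dots,f_{s-1}$ vanish at $o_j$ and $h_j$. The sign of $a_i$ is then that of $-b_{i-1}$, except at $o_{i-1}$, where $a_i=\delta$. This gives the first row.

For $j<\sigma(i)$, let $r$ be the smallest slot whose present function $f_r=a_{i'}$ entered in a step $i'>j$. Then $r<s$. No slot smaller than $r$ has changed since step $j$. Hence $f_1,\dots,f_{r-1}$ vanish at $o_j$ and $h_j$, and $\sigma(i')\le j$. By the first row for $i'$, we have $f_r(o_j)>0$ and $f_r(h_j)<0$. The function $a_i$ has the opposite signs, which gives the second row.

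Finally, $b_i$ inherits the nonzero signs of $b_{i-1}$. At $o_{i-1}$ it has the sign of $-a_i$, which is negative, and at $h_i$ it equals $\delta'$. This gives the last two rows.

*Points.* The final cone is simplicial, so some linear functional is positive on $c$ and on all gradients. After a linear change of coordinates, $c=(0,\dots,0,1)$ and all gradients have positive last coordinate. After positive scaling, each function has the form
$$(u,t)\mapsto\langle u,x\rangle+t-y,\qquad u\in\mathbf R^{d-1},\ t\in\mathbf R.$$
Associate with it the point $(x,y)$. The function is positive at $(u,t)$ exactly if the point lies below the hyperplane with slope vector $u$ and intercept $t$. Since $c$ is interior to the cone of each basis, every basis gives an $\ell$-simplex, met by $\ell$ in its relative interior. Every exchange is therefore a pivot.

Give the $d$ initial points labels outside the schedule, and place all remaining points above all the hyperplanes used. A small perturbation gives general position and preserves these properties.

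Start the process at the initial basis. By the table and (S1)–(S3), no letter in $O_j$ is below the simplex of $o_j$, and no letter in $H_j$ is below the simplex of $h_j$. So the process pivots exactly at the letters of the schedule. In particular, it has not finished before $a_M$. $\square$

**Lemma 2.** *Let $k=k(n)$ be an integer with $k\to\infty$ and $k^{d-1}=o(n)$. With high probability, an infinite random word has a schedule with at least $(k^{d-2}-1)\,n/10$ letters before $a_M$.*

*Proof.* We read the word in *rounds* $0,1,\dots,k^{d-2}-1$, and stop at the first letter of the last round. Write the round numbers in base $k$, with digit positions $1,\dots,d-2$ and position 1 the most significant. The *layer* of round $\rho\ge1$ is the most significant position in which $\rho$ and $\rho-1$ differ. Round 0 has layer 1 and begins with the first letter of the word. The first letter of every round becomes one of the $a_i$, with the layer of the round.

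For each layer $1,\dots,d-2$, we maintain a *pool* of letters. A letter is *spoiled* if it has been in a pool, has been put into the schedule, or has occurred in some $H_j$. A round proceeds as follows.

*Start.* After the first letter of a round of layer $s$, replace the pools of the layers larger than $s$ by disjoint sets of $2k$ unspoiled letters. In round 0, create all pools in this way. For the rest of the round, a letter is *eligible* if it was unspoiled once these pools were chosen and has not yet occurred in the round.

*End.* The round continues until it has at least $n/10$ letters and an eligible letter is directly followed by a letter from the pool of the next round's layer. The latter is removed from its pool and begins the next round. Between renewals, a pool loses fewer than $k$ letters, so it always has more than $k$.

*Packets.* Cut the round into *packets*, starting a new packet at every eligible letter. A packet is *hidden* if it is the first of the round or contains a letter of a current pool. The last packet consists of one eligible letter and is not hidden.

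For every maximal run of hidden packets, add its first letter to the schedule as $a_i$, and add the first letter of the following packet as $b_i$. Unless $a_i$ begins the round, give it layer $d-1$.

The chosen letters are distinct, and they satisfy the three conditions. An eligible letter has occurred neither in an earlier $H_j$ nor earlier in its round. This gives (S3). It also gives (S1) and (S2) in layer $d-1$, where $\sigma(i)$ is the first step of the round. Now let $a_i$ come from a pool. This pool was created in step $\sigma(i)$, or at the very beginning if $s_i=1$. The letter was unspoiled at that time, which gives (S2). From then until its use, it occurred only in hidden packets, which gives (S1). For $a_1$ there is nothing to check.

It remains to show that the construction can be carried through. We give up if a round gets longer than $n/5$, or if more than $n/4$ letters are spoiled at the start of a round, new pools included. Until then, conditioned on the past, the next letter is eligible with probability at least $1/2$. It belongs to a current pool with probability at most $2dk/n$.

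Once a round has $n/10$ letters, each further pair of positions ends it with conditional probability at least $k/(2n)$. A given round therefore becomes too long with probability at most $\exp(-k/50)$. The sum over all rounds is $o(1)$.

The first packet of a round has expected length at most 2. For any other packet, condition on the word up to its first letter. The probability that it is hidden and has length $u\ge2$ is at most
$$(u-1)\cdot\frac{2dk}{n}\cdot2^{-(u-2)},$$
since its later letters are all ineligible and one of them is in a pool. Multiplying by $u$ and summing over $u$ gives $O(k/n)$. There are $O(nk^{d-2})$ possible starting positions, so the hidden packets have expected total length $O(k^{d-1})$.

The number of spoiled letters is at most twice this length, plus at most $2dk$ pool letters per round. Its expectation is thus $O(k^{d-1})=o(n)$. By Markov's inequality, with high probability we never give up. The schedule then also has fewer than $n-d$ letters. $\square$

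Given $T=o(n^{2-1/(d-1)})$, take $k=\lceil(10T/n+1)^{1/(d-2)}+\ln n\rceil$. Then $k\to\infty$, $k^{d-1}=o(n)$ and $(k^{d-2}-1)\,n/10\ge T$. Lemmas 1 and 2 give the following.

**Theorem 4.** *Let $d\ge3$ be fixed, and let $T=o(n^{2-1/(d-1)})$. With high probability, a random word of length $T$ is not universal for $n$ points in $\mathbf R^d$.*

We do not know whether this exponent is tight. Theorem 4 also concerns random words only. It leaves open whether designed words of nearly linear length exist in dimension three and higher.
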